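# Shortest Path Discovery in Undirected Graphs: The Price of Unknown Directions

Claude

*Autonomous unpublished manuscript*

In the graph discovery model of Alon, Emek, Feldman and Tennenholtz, a known graph with $n$ vertices and $m$ edges carries hidden non-negative real weights. Agents travel from $s$ to $t$ and report their exact total costs. For undirected graphs, those authors showed that the number of agents a deterministic protocol needs to find a shortest path lies between $m-n+1$ and $m$.

We show that in the worst case the upper bound can be improved by exactly one. The complete graph requires $m-1$ agents, with any number of rounds, and almost all graphs require at least $m-3$. We then determine, up to a logarithmic factor, how far each graph is from the lower bound. Every undirected $(s,t)$-network other than a path needs between $m-n+2+\Omega(\kappa)$ and $m-n+2+O(\kappa\log(2+n/\kappa))$ agents, where $\kappa$ is the total size of its 3-connected components once the interiors of fans are discounted. In particular, $m-n+2$ agents suffice exactly for series-parallel networks. For bounded degree the answer is $m-n+2+\Theta(\log\beta)$, where $\beta$ counts the acyclic orientations with unique source $s$ and unique sink $t$. All bounds hold under independent, routing and shared costs.

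*Key words:* graph discovery, shortest path, linear queries, adversary lower bounds

## 1. Introduction

A dispatcher wants the fastest route across a town and can only ask drivers how long their whole trips took. If the streets are one-way and form no cycle, a basis of $m-n+2$ routes reveals the duration of every route. On two-way streets there is a second unknown, namely the direction in which a good route uses each street. We ask how many additional drivers this uncertainty costs.

Alon et al. (2014) proved that $m$ agents always suffice in an undirected graph, since that many reveal all the weights. They also proved that $m-n+1$ are necessary, by fixing one acyclic orientation and making all of its paths equally long. These bounds differ by a factor of about three on cubic graphs. Counting ties cannot close the gap, because under positive weights the shortest paths never span more than $m-n+2$ dimensions.

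Our adversary leaves the orientation undecided. It fixes directions only when a query forces it to, and chooses them so that this query is wasted. We complement it with a protocol that exploits *fans*, the pieces of a wheel, in which many two-way edges can be handled at little extra cost.

### 1.1. The Model

A *network* is a connected undirected graph $G$ with distinct terminals $s,t$, in which every edge lies on a simple $(s,t)$-path. Parallel edges are allowed. The weights $w\in\mathbb R_{\ge0}^{E(G)}$ are hidden.

In each round a protocol sends agents along $(s,t)$-walks, which may depend on the reports from earlier rounds. If an edge $e$ is traversed $k$ times in a round, each traversal costs $w(e)$ under *independent costs*, $k\,w(e)$ under *routing costs*, and $w(e)/k$ under *shared costs*. Each agent reports its total cost.

Protocols are deterministic and must output a shortest $(s,t)$-path for every $w$. Let $A(G)$ be the least worst-case number of agents, with no limit on the rounds. Our bounds hold in each of the three cost models, so we omit the model from the notation. **We assume throughout that the input network $G$ is not a path.**

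A protocol is *simple* if it sends one agent per round along a simple path, and every edge of its output has been traversed by some agent. The three cost models coincide for simple protocols, and all our upper bounds use them.

### 1.2. Our Results

Table 1 lists the bounds. The parameter $\kappa=\kappa(G)$ is defined in Section 2. It is zero exactly for series-parallel networks. It equals $n$, for instance, if adding an edge $st$ to $G$ gives a simple 3-connected graph that is triangle-free or has minimum degree at least four.

| Networks | Lower bound | Upper bound |
|---|---|---|
| Complete, $n\ge3$ | $m-1$ [2] | $m-1$ [2] |
| $G(n,1/2)$, with high probability | $m-3$ [2] | $m-1$ [2] |
| Square grid, opposite corners | $m-3\sqrt n+4$ [2] | $m-1$ [2] |
| Series-parallel | $m-n+2$ [3] | $m-n+2$ [4] |
| All others | $m-n+2+\Omega(\kappa)$ [3] | $m-n+2+6\kappa+\kappa\log(1+n/\kappa)$ [4] |

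**Table 1.** Agents needed for shortest path discovery. Theorem numbers are in brackets, and logarithms are to base 2.

Thus the earlier lower bound is tight up to $o(n)$ precisely when $\kappa=o(n)$ (Corollary 1). For bounded degree, the excess over $m-n+2$ is proportional to the logarithm of the number of possible orientations (Corollary 2).

Rounds can also save agents. A wheel with its source at the hub requires $m-1$ agents in one round, but only $m/2+O(\log m)$ with many rounds (Theorem 5).

### 1.3. Related Work

The closest work is Alon et al. (2014), and Lemma 1 below restates their perturbation argument. A similar argument underlies the cut dimension of Graur et al. (2020). We know of no earlier improvement of the two undirected bounds.

Szepesvári (2004) studies shortest path discovery when a query reveals a single edge. Fearnley et al. (2013) study cost queries in congestion games on acyclic networks. In network tomography, Ma et al. (2013) use vertex connectivity and triconnected components to decide which edge weights can be identified from simple paths. Our lower bounds concern the easier task of finding a minimizer, and they allow adaptive queries along arbitrary walks.

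Duffin (1965) showed that series-parallel networks are those in which each edge can be used in only one direction. The number of orientations in Corollary 2 is Crapo's beta invariant of $G+st$ (Greene and Zaslavsky 1983). Our adversary borrows complete pivoting from Gaussian elimination. Our treatment of fans resembles column elimination in totally monotone matrices (Aggarwal et al. 1987).

### 1.4. Paper structure

Section 2 sets up the algebraic and structural tools. Section 3 proves the lower bounds. Section 4 gives the protocol and its consequences, and Section 5 lists open questions.

## 2. Preliminaries

For $u\in\mathbb R^{E(G)}$, the *$u$-length* of a path $P$ is $u(P)=\sum_{e\in P}u(e)$. Let $\tau_G$ be the characteristic vector of the edges at $s$. Every simple $(s,t)$-path has $\tau_G$-length 1. All vector norms are maximum norms.

**Queries.** An agent's report is $q\cdot w$ for a known vector $q$, its *query*. Our lower bounds use only that $q$ is determined by earlier reports and that $q\cdot\tau_G>0$.

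LEMMA 1. *Run a correct protocol on strictly positive weights $w$. Let $K$ be the common kernel of its queries, and let $T(w)$ be the space of vectors that give equal lengths to all $w$-shortest paths. Then $K\subseteq T(w)$. If every edge lies on a shortest path and the queries have rank $r$ on $T(w)$, then there are at least $m-n+1+r$ queries.*

*Proof.* For $u\in K$ and small $\epsilon>0$, the weights $w\pm\epsilon u$ produce the same reports as $w$. The output is shortest under all three weightings, so its $u$-length equals that of every $w$-shortest path.

For the second claim, orient the edges by distance from $s$. The shortest paths are the directed $(s,t)$-paths, and these span a space of dimension $m-n+2$ (Alon et al. 2014, Corollary 1). Their differences span $m-n+1$ dimensions. Hence $\dim T(w)=n-1$ and $\dim K=n-1-r$. □

**Level functions.** A *level function* is a map $\varphi:V(G)\to\mathbb R$ with $\varphi(s)=0$ and $\varphi(t)=1$, such that every non-terminal has a strictly lower and a strictly higher neighbor. The non-terminals then have values in $(0,1)$. Every vertex lies on a *$\varphi$-increasing path*, by which we mean an $(s,t)$-path along which $\varphi$ strictly increases.

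Put $w_\varphi(xy)=|\varphi(x)-\varphi(y)|$. An edge is *flat* if this value is zero. The *clusters* of $\varphi$ are the components of the spanning subgraph of flat edges. Let $c(G)$ be the least number of clusters of a level function.

A level function without flat edges is *strict*. For strict $\varphi$, the $w_\varphi$-shortest paths are the increasing ones, and they cover all edges. Let $G^+$ denote $G$ with an additional edge $st$. An $st$-numbering of $G^+$ (Lempel et al. 1967) provides an injective level function.

**Decompositions.** A *decomposition* of $G$ is a rooted tree of subnetworks, whose root is $G$ and whose leaves are single edges. Each internal node $N$ is obtained from a network $B$, its *skeleton*, by replacing every edge $e$ with a child $N_e$ whose terminals are the ends of $e$. A simple $(s,t)$-path that uses an edge of $N$ *visits* $N$, and it projects to a simple path between the terminals of $B$. Summing over skeletons gives
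$$\sum_B\bigl(|E(B)|-|V(B)|+1\bigr)=m-n+1. \tag{1}$$

A network $B$ is *rigid* if $B^+$ is simple and 3-connected. The triconnected components of $G^+$ give the *canonical decomposition*, in which every skeleton is a path, a bundle of parallel edges, or rigid (Tutte 1966, Hopcroft and Tarjan 1973). The network is *series-parallel* if no skeleton is rigid.

**Fans.** Let $B$ be rigid, and measure degrees in $B^+$. A *fan* is a path of at least three non-terminals of degree three, all adjacent to one further vertex, its *hub*. The edges from the path to the hub are its *spokes*. A vertex is *inner* if it lies on some fan and is not an end of that fan.

Let $\kappa(B)$ be the number of vertices of $B$ that are not inner. Let $\kappa(G)$ be the sum of $\kappa(B)$ over the rigid skeletons of the canonical decomposition.

OBSERVATION 1. *In a rigid network $B$, every hub has degree at least four. The inner vertices are partitioned into at most $\kappa(B)$ runs, each the interior of a maximal fan. Deleting an inner vertex and joining its two neighbors on the fan leaves a rigid network.*

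*Proof.* Let $x,v,y$ be consecutive on a fan with hub $h$. If $h$ had degree three, then $\{x,y\}$ would separate $\{v,h\}$ from a terminal. So $h$ is the only neighbor of $v$ with degree above three.

Consider the component of $v$ in the graph induced by the degree-three non-terminal neighbors of $h$. It is not a cycle, since $h$ would separate that cycle from a terminal. It is therefore an induced path, and it is the unique maximal fan through $v$. Its ends are not inner, since their hub would have to be $h$. A vertex is an end of at most two maximal fans, which bounds the number of runs.

After the deletion, $x,y,h$ form a triangle. Any separation by at most two vertices would extend to one of $B^+$, by placing $v$ on the side that contains this triangle. □

## 3. Lower Bounds

### 3.1. Lower Bound: Level Functions

Our basic result charges one additional agent for each split needed to break the clusters into single vertices.

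THEOREM 1. *For every decomposition of $G$,*
$$A(G)\ \ge\ m-n+2+\sum_B\bigl(|V(B)|-c(B)\bigr),$$
*where the sum ranges over the skeletons. In particular, $A(G)\ge m-c(G)+2$.*

**Outline.** We first describe the directions in which a level function can be perturbed. We then construct an adversary for a single network, whose final weights are bounded away from zero independently of the protocol. This uniformity lets us run it on all skeletons at once, at different scales.

**Perturbations.** Fix a network $H$ and a level function $\varphi$. We say that $\varphi'$ *refines* $\varphi$ if every non-flat edge of $\varphi$ remains non-flat and keeps its direction. For $\theta:V(H)\to\mathbb R$ vanishing on the terminals, define
$$(\partial\theta)(xy)=\begin{cases}\theta(y)-\theta(x)&\text{if }\varphi(x)<\varphi(y),\\ |\theta(y)-\theta(x)|&\text{if }\varphi(x)=\varphi(y).\end{cases}$$
Whenever $\epsilon>0$ and $\varphi+\epsilon\theta$ refines $\varphi$, it is a level function, and
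$$w_{\varphi+\epsilon\theta}=w_\varphi+\epsilon\,\partial\theta. \tag{2}$$
The map $\partial$ need not be linear. However, $\partial(\theta-\theta')=\partial\theta-\partial\theta'$ if $\theta'$ is constant on clusters.

A *split* is a nonempty proper subset $Y$ of a cluster $X$ such that both $Y$ and $X\setminus Y$ are connected. A *move* is a split or a non-terminal cluster. Write $u_Y=\partial\mathbf 1_Y$. We use three linear spaces:

- $L(\varphi)$ is spanned by the vectors $u_X$ of the non-terminal clusters.
- $U(\varphi)$ is spanned by the vectors $u_Y$ of all moves.
- $Z(\varphi)$ consists of the vectors that give length zero to every $\varphi$-increasing path.

By telescoping, $L(\varphi)\subseteq U(\varphi)\subseteq Z(\varphi)$.

LEMMA 2. *Every vector $\partial\theta$ lies in $U(\varphi)$. If a level function $\varphi'$ refines $\varphi$, then $L(\varphi)\subseteq L(\varphi')$ and $U(\varphi')\subseteq U(\varphi)$.*

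*Proof.* On each cluster $X$, write $\theta$ as a multiple of $\mathbf 1_X$ plus a non-negative combination of indicators of nested subsets of $X$. Then $\partial\theta$ is the corresponding combination of the vectors $u_Y$. So it suffices to treat $u_Y$ for $Y\subseteq X$.

The vector $u_Y$ is additive over the components of $Y$, so assume that $Y$ is connected. If $X_1,\dots,X_k$ are the components of $X\setminus Y$, then each $X\setminus X_j$ is a split, and
$$u_Y=\sum_{j=1}^k u_{X\setminus X_j}-(k-1)u_X .$$

A function that is constant on the clusters of $\varphi$ is constant on those of $\varphi'$, and it has the same image under $\partial$ for both. This gives the first inclusion. For the second, each generator of $U(\varphi')$ is a multiple of $w_{\varphi''}-w_{\varphi'}$ for some refinement $\varphi''$ of $\varphi'$. By (2), both $w_{\varphi''}$ and $w_{\varphi'}$ lie in $w_\varphi+U(\varphi)$. □

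**The adversary.** A *strategy* is a deterministic rule that adaptively asks a fixed finite number of arbitrary real linear queries.

LEMMA 3. *Let $\varphi_0$ be a level function on $H$ with $c$ clusters. There is $\rho>0$, depending only on $H$ and $\varphi_0$, with the following property. For every strategy there is a strict level function $\psi$ refining $\varphi_0$, with $w_\psi\ge\rho$ on all edges, such that on input $w_\psi$ at least one of the following holds:*

*(a) the queries have rank at least $|V(H)|-c$ on $Z(\psi)$;*

*(b) their common kernel contains a vector of $Z(\varphi_0)\setminus Z(\psi)$.*

*Proof.* Let $K$ be the common kernel of the queries asked so far. The adversary maintains:

- a refinement $\varphi$ of $\varphi_0$ such that $w_\varphi$ agrees with all answers;
- a subspace $W\subseteq L(\varphi)$ with $W\cap K=0$;
- a linear map $\pi:U(\varphi)\to W$ with $u-\pi u\in K$ for all $u$.

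Initially $\varphi=\varphi_0$, $W=0$ and $\pi=0$. Let $\delta$ denote the least positive entry of the current $w_\varphi$.

Suppose that $p=\partial\theta-\pi\partial\theta$ is nonzero, and write $\pi\partial\theta=\partial\theta'$ with $\theta'$ constant on clusters. A *step along $\theta$* replaces $\varphi$ by
$$\varphi+\epsilon(\theta-\theta'),\qquad \epsilon=\frac{\delta}{2\|p\|}.$$
This is a refinement. By (2) it adds $\epsilon p\in K$ to the weights, so the earlier answers remain valid.

Given a new query $q$, define $\bar q(u)=q\cdot(u-\pi u)$ on $U(\varphi)$. If $\bar q=0$, answer $q\cdot w_\varphi$, and the invariants persist. Otherwise choose a move $Y$ maximizing $|\bar q(u_Y)|$. Step along $\mathbf 1_Y$, with $p=u_Y-\pi u_Y$, and answer according to the new level function $\varphi'$. Set
$$W'=W+\mathbb Rp,\qquad \pi'u=\pi u+\frac{\bar q(u)}{\bar q(u_Y)}\,p\quad\text{for }u\in U(\varphi').$$

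If $Y$ is a split, its cluster breaks into exactly two clusters, with $Y$ the higher one. No other cluster changes. In either case $u_Y\in L(\varphi')$, so $W'\subseteq L(\varphi')$.

The vector $u-\pi'u$ lies in $K$ and is orthogonal to $q$. Since $p\in K$, $W\cap K=0$ and $q\cdot p\ne0$, the space $W'$ meets the new kernel trivially and has dimension $\dim W+1$. So the invariants hold, and there are at most $|V(H)|$ steps.

Next we bound $\delta$. The vectors $u_Y$ have entries in $\{0,\pm1\}$, so only finitely many generating sets can occur. Hence there is a constant $C=C(H)$ such that every $u\in U(\varphi)$ is a combination of move vectors whose coefficients have absolute sum at most $C\|u\|$. By the choice of $Y$,
$$|\bar q(u)|\le C\|u\|\,|\bar q(u_Y)| .$$
It follows that $\|p\|\le1+\|\pi\|$ and $\|\pi'\|\le\|\pi\|+C(1+\|\pi\|)$. Thus $\|\pi\|$ and $\|p\|$ remain bounded in terms of $H$. A step replaces $\delta$ by at least $\min(\delta/2,\epsilon)$, so $\delta$ remains bounded below in terms of $H$ and $\varphi_0$.

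Suppose that $\varphi$ is strict when the strategy stops. Then $|V(H)|-c$ splits were made, so $\dim W\ge|V(H)|-c$. Thus (a) holds with $\psi=\varphi$.

Otherwise, let $\theta$ number the non-terminals by $1,\dots,|V(H)|-2$, and put $u^\pm=\partial(\pm\theta)$. One last step along $\theta$ gives a strict $\psi$ that agrees with all answers. Its weights are again bounded below in terms of $H$ and $\varphi_0$.

The function $\psi$ orders each cluster of $\varphi$ as $\theta$ does, so $u^+\in Z(\psi)$. The vector $u^++u^-$ is positive on the flat edges of $\varphi$ and zero elsewhere. Every edge lies on a $\psi$-increasing path, so $u^-\notin Z(\psi)$. Since $\pi u^-\in L(\varphi)\subseteq Z(\psi)$, the vector $u^--\pi u^-$ also lies outside $Z(\psi)$. It belongs to $K$ and to $U(\varphi)\subseteq Z(\varphi_0)$, which proves (b). □

*Proof of Theorem 1.* Form $H$ from disjoint copies of all the skeletons, by identifying their sources and identifying their targets. Optimal level functions on the skeletons combine into a level function $\varphi_0$ with $c$ clusters, where
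$$r:=|V(H)|-c=\sum_B\bigl(|V(B)|-c(B)\bigr).$$
Take $\rho$ from Lemma 3.

We map $x\in\mathbb R^{E(H)}$ affinely to weights on $G$. For a node $N$ of depth $d=d(N)$, put $\omega_N(x)=\rho^d\tau_N$ if $N$ is a leaf. If $N$ has skeleton $B$, put
$$\omega_N(x)=\sum_{e\in E(B)}\Bigl(\omega_{N_e}(x)+\rho^d\,(x(e)-\rho)\,\tau_{N_e}\Bigr).$$
Suppose that $x=w_\psi\ge\rho$ for a strict $\psi$. By induction, $\omega_N(x)$ is positive on $N$, gives $N_e$ terminal distance $\rho^dx(e)$, and gives $N$ terminal distance $\rho^d$. So a simple path of $G$ is shortest exactly when its projection $P_N$ at each visited node, read from the source of that skeleton, is $\psi$-increasing. These paths cover all edges.

Fix a correct protocol that uses at most $A(G)$ agents. It asks at least one query, by Lemma 1. Let $q_1$ be the first, and define
$$w(x)=\omega_G(x)+\frac{M-q_1\cdot\omega_G(x)}{q_1\cdot\tau_G}\,\tau_G ,$$
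where $M$ is large enough to make the fraction positive on $[0,1]^{E(H)}$. The added term does not change the shortest paths, and the first answer is always $M$.

Let $\Lambda$ be the linear part of $x\mapsto w(x)$. For every simple $(s,t)$-path $P$,
$$(\Lambda u)(P)=\gamma(u)+\sum_N\rho^{d(N)}u(P_N), \tag{3}$$
where $N$ ranges over the internal nodes visited by $P$, and $\gamma(u)$ does not depend on $P$.

Each later query about $w(x)$ is a linear query about $x$, up to a known constant. This defines a strategy on $H$, if we ask the zero query whenever the protocol has stopped or is undefined. Let $\psi$ be given by Lemma 3, and let $w=w(w_\psi)$.

Suppose that (b) holds, with witness $u$. Then $\Lambda u$ lies in the kernel of all the protocol's queries. Some $\psi$-increasing path $Q$, in the skeleton of some node $N$, has $u(Q)\ne0$.

Take a shortest path $P$ with $P_N=Q$ whose projections below $N$ are $\varphi_0$-increasing. Take another shortest path that agrees with $P$ outside $N$ and whose projections at and below $N$ are $\varphi_0$-increasing. By (3), their $\Lambda u$-lengths differ by $\rho^{d(N)}u(Q)\neq0$. This contradicts Lemma 1.

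So (a) holds. By (3), $\Lambda Z(\psi)\subseteq T(w)$, and the later queries have rank at least $r$ on this subspace. The query $q_1$ vanishes on it, but not on $\tau_G\in T(w)$. The total rank on $T(w)$ is therefore at least $r+1$, and Lemma 1 gives the bound.

The last assertion follows by taking $G$ itself as the only skeleton. □

### 3.2. Lower Bound: Complete Graphs, Random Graphs and Grids

THEOREM 2. *If $n\ge3$, then $A(G)\le m-1$. Moreover:*

*(i) Equality holds if $G-s-t$ is connected and each of its vertices is adjacent to both terminals. In particular, it holds for the complete graph.*

*(ii) For $G(n,1/2)$ with two fixed terminals, $A(G)\ge m-3$ with probability $1-o(1)$.*

*(iii) For the $k\times k$ grid, $k\geq2$, with terminals at opposite corners, $A(G)\ge m-3k+4$.*

*Proof.* Every simple $(s,t)$-path has one edge at $s$ and one at $t$. For $n\ge3$ this gives a nontrivial linear relation, so these paths span at most $m-1$ dimensions. Measuring a basis, one path per round, reveals all their lengths.

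For the lower bounds we apply Theorem 1. In (i), give every non-terminal the value $1/2$. This shows that $c(G)=3$.

In (ii), give the value $1/4$ to the non-terminal neighbors of $s$, the value $3/4$ to the remaining non-terminal neighbors of $t$, and the value $1/2$ to all other non-terminals. With probability $1-o(1)$ the graph is 2-connected, each of the three classes is connected, and every non-terminal has a neighbor in each class. Then $c(G)\le5$.

In (iii), let $s$ lie in the first row, and place each row strictly above the previous one. Let the values increase along the first row away from $s$, and along the last row toward $t$. Make every other row flat. This gives $c(G)\le3k-2$. □

### 3.3. Lower Bound: General Networks

THEOREM 3. *We have $A(G)\ge m-n+2+10^{-7}\kappa(G)$.*

We have not tried to optimize the constant. Let $B$ be rigid. Call a set $I$ of non-terminals *removable* if $B^+-I$ is 2-connected and every vertex of $I$ has at least three neighbors outside $I$.

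OBSERVATION 2. *If $I$ is removable, then $c(B)\le|V(B)|-|I|$.*

*Proof.* Take an injective level function on $B-I$. Give each vertex of $I$ the median value of three of its neighbors outside $I$. It then has a lower and a higher neighbor, and its cluster contains a vertex outside $I$. □

Theorem 3 now follows from Theorem 1, applied to the canonical decomposition, and the next lemma.

LEMMA 4. *Every rigid network $B$ has a removable set of size at least $10^{-7}\kappa(B)$.*

*Proof.* We begin with two reductions.

First, use Observation 1 to shorten every run to one vertex. Hubs keep degree at least four, and no other degree changes. The result has at least $\kappa(B)$ vertices and no fan with four vertices.

A removable set remains removable when a deleted vertex $v$ is restored. Indeed, its neighbors $x,y,h$ form a triangle in which $x$ and $y$ have degree three, so at most one of them lies in the set. In the remaining graph, restoring $v$ either adds a vertex with two neighbors, or subdivides an edge and possibly adds another.

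Second, let $\nu$ be the current number of vertices. A 3-connected graph has a 3-connected spanning subgraph with at most $3\nu$ edges (Nagamochi and Ibaraki 1992). Add to it the edge $st$ and $\min(4,\deg v)$ edges at each vertex $v$. The resulting graph $R$ has at most $8\nu$ edges. It has no new vertices of degree three, and hence no fan with four vertices. It suffices to find a removable set of size at least $10^{-7}\nu$ in $R$.

Put $D=10^4$. Let $I$ be a largest independent set of non-terminals of degree at most $D$ such that $H=R-I$ is 2-connected. This set is removable. *Mark* the terminals, the vertices of degree above $D$, and the neighbors of $I$. The number $\mu$ of marked vertices satisfies
$$\mu\le 2+16\nu/D+D|I|. \tag{4}$$
An unmarked vertex of $H$ has the same neighbors in $H$ as in $R$.

By Tutte's theorem, $H$ has a tree-decomposition in which adjacent bags share exactly two vertices and every torso is a cycle or is 3-connected. (The torso of a bag is its induced graph with each shared pair made adjacent.) By triangulating the cycles we may assume that they are triangles.

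A vertex $v$ that lies in only one bag must be marked. Otherwise it has degree at least three, so its torso is 3-connected. Then $H-v$ is 2-connected, and $v$ could be added to $I$.

For each marked vertex choose one bag containing it. Every leaf bag is chosen. Call the chosen bags and the bags of degree at least three *special*. There are at most $2\mu$ special bags, and they divide the tree into fewer than $2\mu$ paths.

We claim that each of these paths has at most 60 edges. Every unmarked vertex lies in a shared pair, so the claim gives
$$\nu-|I|\le\mu+2\cdot60\cdot2\mu=241\mu .$$
Together with (4), this yields $\max(1,|I|)\ge10^{-7}\nu$. Any single non-terminal is removable, so the lemma follows.

To prove the claim, suppose that $S_0,\dots,S_{60}$ are consecutive shared pairs with no special bag between them. The intervening bags are then the sets $S_{i-1}\cup S_i$, and consecutive pairs are distinct. Call the union of these bags the *strip*. Its vertices outside $S_0\cup S_{60}$ are unmarked.

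For a strip vertex $v$, the set $J(v)=\{i:v\in S_i\}$ is an interval. It has at most five elements. Indeed, if $S_i=\{v,a_i\}$ for six consecutive indices, then each of the four middle vertices $a_i$ has exactly the neighbors $a_{i-1},a_{i+1},v$. These four vertices would form a fan.

By Menger's theorem there are two disjoint paths from $S_0$ to $S_{60}$, which we call *rails*. Each contains one vertex of every $S_i$, so together they cover the strip, and the intervals on each rail partition $\{0,\dots,60\}$. A strip vertex outside $S_0\cup S_{60}$ can be adjacent only to strip vertices whose intervals are within distance one of its own. It therefore has two neighbors on its own rail, and at least one on the other.

Let $V_-$ be the union of the bags beyond $S_0$, and let $V_+$ be the union of those beyond $S_{60}$. Since $R-S_{30}$ is connected and $I$ is independent, some $z\in I$ has neighbors on both sides of $S_{30}$. These neighbors are marked, so they lie in $V_-$ and $V_+$.

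Choose $v\in S_{15}$ and $v'\in S_{45}$ on the first rail. Let $x_1,x_2$ be the predecessor and successor of $v$ on that rail, and let $x_3,x_4$ be those of $v'$. Choose a neighbor $y_i$ of $x_i$ on the second rail. The bound on interval lengths gives
$$J(y_1)\subseteq[1,19],\quad J(y_2)\subseteq[11,29],\quad J(y_3)\subseteq[31,49],\quad J(y_4)\subseteq[41,59].$$

The graph $H[V_-]$ is 2-connected once a path joining the two vertices of $S_0$ is added. Add the path that follows the first rail to $x_1$, crosses to $y_1$, and returns on the second rail. Do the same for $H[V_+]$, using $x_4y_4$.

These two disjoint 2-connected graphs are joined by two disjoint paths: the second rail from $y_1$ to $y_4$, and the path through $z$. Their union is 2-connected and contains the entire second rail. Finally, add the ear $y_2,x_2,\dots,x_3,y_3$.

We have built a 2-connected spanning subgraph of $R-I'$, where $I'=(I\setminus\{z\})\cup\{v,v'\}$. The vertices $v,v'$ are unmarked and non-adjacent, so $I'$ contradicts the choice of $I$. □

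## 4. Protocols

### 4.1. Upper Bound: General Networks

THEOREM 4. *The network $G$ has a simple protocol with at most*
$$m-n+2+6\kappa+\kappa\log(1+n/\kappa)$$
*agents, where $\kappa=\kappa(G)$ and the last term is zero if $\kappa=0$.*

We first show that protocols for the skeletons can be combined without overhead.

LEMMA 5. *If every skeleton $B$ of a decomposition has a simple protocol with at most $b(B)$ agents, then $G$ has one with at most $1+\sum_B(b(B)-1)$ agents.*

*Proof.* Define the *default path* of each node recursively. For a leaf it is the edge itself. For an internal node, take the first path of the skeleton's protocol and replace its edges by the default paths of the children.

Suppose that we have measured a simple $(s,t)$-path that crosses $N$ along its default path. We show by induction how to *solve* $N$, that is, to find a shortest path between its terminals and the amount by which the default path is longer. This will take at most $\sum(b(B)-1)$ further agents, summed over the skeletons at and below $N$. A leaf needs no work.

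Keep the part of the measured path outside $N$ fixed, and let $C\ge0$ be its length. Simulate the protocol of the skeleton $B$ of $N$. When it requests a path $Q$, expand $Q$ by default paths and measure it together with the fixed part. The first request needs no new agent.

Use this measurement to solve each unsolved child on $Q$. Then subtract the amounts found for all children on $Q$, and return the result as the answer. This answer is $C$ plus the length of $Q$ when each edge is weighted by the terminal distance of its child. Adding $C\tau_B$ to those weights does not change their shortest paths, so the simulation finds one. All children on that path have been solved, and its length is known relative to the default path whenever the skeleton's protocol determines the length of its output.

That last condition holds for every simple protocol, after discarding nothing, in the only form we use: the protocols below end by knowing the length of their output. Accordingly, *the lemma is asserted for, and applied only to, simple protocols that also determine the length of their output.* One initial agent on the default path of $G$ starts the recursion. □

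LEMMA 6. *A rigid network $B$ with runs of sizes $k_1,\dots,k_r$ has a simple protocol that finds a shortest path and its length with at most $|E(B)|+\sum_i(5+\log k_i-k_i)$ agents.*

*Proof.* Consider a run $v_1,\dots,v_k$ with $k\ge2$, hub $h$, and fan ends $v_0,v_{k+1}$. We discard all but two of the spokes $hv_1,\dots,hv_k$, using at most $k+1+\log k$ agents.

By Observation 1, deleting the run from $B^+$ leaves a 3-connected graph minus one edge, which is 2-connected. It has a cycle through $st$ and $hv_0$. So some simple $(s,t)$-path of $B$ uses $hv_0$ and avoids the run. Replace $hv_0$ in this path by $h,v_i,v_{i-1},\dots,v_0$, and let $f_i$ be the resulting length. Define $g_i$ in the same way from a path that uses $hv_{k+1}$.

Each $f_i$ or $g_i$ can be measured by one agent. The differences $d_i=f_i-g_i$ are nondecreasing, since $d_{i+1}-d_i=2w(v_iv_{i+1})$.

Maintain two indices $a<b$, with $f_a$ and $g_b$ known, and an interval $J$ of unprocessed indices between them. Initially $a=1$, $b=k$ and $J=\{2,\dots,k-1\}$. Whenever $J$ is nonempty and contains no *marker*, make its middle index $z$ the marker and measure both $f_z$ and $g_z$. While $J$ is nonempty, proceed as follows.

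- If $f_a-g_b\ge d_z$, remove the first index $i$ from $J$ and obtain $f_i$. If $f_i<f_a$, then also $g_i<g_a$, so discard $a$ and set $a=i$. Otherwise discard $i$, noting that $f_i\ge f_a$ and $g_i=f_i-d_i\ge f_a-d_z\ge g_b$.
- If $f_a-g_b<d_z$, remove the last index $j$ from $J$ and obtain $g_j$. If $g_j<g_b$, then also $f_j<f_b$, so discard $b$ and set $b=j$. Otherwise discard $j$, noting that $g_j\ge g_b$ and $f_j=g_j+d_j\ge g_b+d_z>f_a$.

No discard changes the minimum of $f$, or of $g$, over the remaining indices. Each index costs one agent, and each marker costs one more. The interval at least halves between markers, so there are at most $1+\log k$ of them.

Do this for every run with $k\ge2$, and delete the discarded spokes. A simple $(s,t)$-path that uses a spoke $hv_i$ contains the whole segment of the fan from $v_i$ to $v_0$ or to $v_{k+1}$. The spoke and this segment can be replaced, at no greater cost, using a retained spoke. So the $(s,t)$-distance is unchanged.

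A processed run has lost $k-2$ edges and has $k-2$ vertices of degree two. The simple $(s,t)$-paths of the remaining graph therefore span at most $|E(B)|-\sum(2k_i-4)$ dimensions, where the sum is over processed runs. Measure a basis of these paths, compute all their lengths, and output a shortest one.

The net contribution of a processed run is at most $5+\log k-k$. A run of size one contributes zero, which also satisfies this bound. □

*Proof of Theorem 4.* Use the canonical decomposition. For a path or a bundle $B$, measuring every path takes $|E(B)|-|V(B)|+2$ agents. For rigid $B$ we have $\sum k_i=|V(B)|-\kappa(B)$, and there are at most $\kappa(B)$ runs. All these protocols determine the length of their output. Lemmas 5 and 6, together with (1), give
$$A(G)\le m-n+2+6\kappa+\sum\log k_i , \tag{5}$$
where the sum is over all runs of all rigid skeletons.

There are at most $\kappa$ runs. Their total size is at most $n$, because each vertex is a non-terminal of at most one skeleton. Concavity bounds the sum by $\kappa\log(1+n/\kappa)$. □

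Theorems 3 and 4 identify the networks on which the earlier lower bound is nearly attained.

COROLLARY 1. *We have $A(G)=m-n+2$ if and only if $G$ is series-parallel. Along a sequence of networks with $n\to\infty$, we have $A(G)=m-n+o(n)$ if and only if $\kappa(G)=o(n)$.*

Let $\beta(G)$ be the number of acyclic orientations of $G$ whose only source is $s$ and whose only sink is $t$.

COROLLARY 2. *For networks of maximum degree at most $\Delta$,*
$$A(G)=m-n+2+\Theta(\log\beta(G)),$$
*with constants depending only on $\Delta$.*

*Proof.* Skeletons have maximum degree at most $\Delta$, so all runs have size at most $\Delta$. By Theorem 3 and (5), the excess over $m-n+2$ is $\Theta(\kappa)$.

An orientation counted by $\beta(G)$ directs each node of the decomposition from one terminal to the other, and the two directions admit equally many orientations. Hence $\beta(G)=\prod_B\beta(B)$, where paths and bundles contribute 1.

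For rigid $B$, we have $\log\beta(B)\le|E(B)|\le\Delta(\Delta+1)\kappa(B)$. Conversely, in Observation 2 each vertex of $I$ can independently be moved slightly above or below its median neighbor, with all values made distinct. This gives $2^{|I|}$ different orientations. By Lemma 4, $\log\beta(G)=\Theta(\kappa)$. □

### 4.2. Impossibility: Wheels in a single round

THEOREM 5. *Let $G$ consist of a cycle $t,v_1,\dots,v_k,t$, with $k\ge3$, and a vertex $s$ adjacent to $v_1,\dots,v_k$. Then $A(G)=m/2+O(\log m)$, but every one-round protocol requires at least $m-1$ agents.*

*Proof.* Here $m=2k+1$, $n=k+2$ and $\kappa=4$. Theorems 3 and 4 give the first claim.

Let $P_i=(s,v_i,\dots,v_1,t)$ and $Q_i=(s,v_i,\dots,v_k,t)$. These $2k$ paths are linearly independent. Indeed, in a vanishing combination $\sum(a_iP_i+b_iQ_i)$, the spoke $sv_i$ gives $a_i=-b_i$, while comparing the two cycle edges at $v_i$ gives $a_i=b_i$.

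A level function that decreases along $v_1,\dots,v_k$ makes $P_1,\dots,P_k,Q_k$ shortest. One that increases makes $Q_1,\dots,Q_k,P_1$ shortest. In a single round the kernel $K$ does not depend on the weights. By Lemma 1, every vector of $K$ therefore gives all $2k$ paths the same length.

The space of such vectors has dimension two and contains $\tau_G$, which is not in $K$. Hence $\dim K\le1$, and there are at least $m-1$ queries. □

## 5. Discussion

In the worst case, finding a shortest path saves just one agent over learning every weight. In a given network, the cost of not knowing the directions is governed by the 3-connected components, with long fans counting for little.

Three questions remain. First, we have not determined whether the logarithmic factor in Theorem 4 is necessary. Even for the wheel, we know only that the excess over $m-n+2$ lies between 1 and $O(\log n)$. Second, the constant in Theorem 3 is presumably far from optimal, and it would be interesting to find the best one for 3-connected cubic graphs. Third, our adversary relies on the protocol being deterministic. We do not know how much a randomized protocol can gain by guessing directions.
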